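\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\KA}{K_{p\text{-}\mathrm{Airy}}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title[Scaling Limits of Shifted Schur Measures]{A Short Proof of the Multicritical Scaling Limit of Shifted Schur Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the two main theorems of Aida and Kimura on shifted Schur measures with finitely many non-zero real parameters.
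The limit shape follows from Parseval's identity, with no further condition on the parameters.
Under their multicritical condition and a weakened form of their non-degeneracy condition, the Pfaffian correlation functions converge at the edge to determinants of the higher-order Airy kernel.
We obtain this from one second-order Taylor estimate and one application of dominated convergence, which treats all blocks of the Pfaffian together.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A large random partition can be observed on two scales.
On the scale of the whole diagram, one looks for a deterministic curve, the \emph{limit shape}.
Near the end of this curve, one looks for the joint law of the largest parts, the \emph{edge scaling limit}.
For the Plancherel measure, the first question was answered by Logan and Shepp \cite{LS} and by Vershik and Kerov \cite{VK}.
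The second was answered by Baik, Deift, and Johansson \cite{BDJ}, Borodin, Okounkov, and Olshanski \cite{BOO}, and Johansson \cite{Joh}, in terms of the Airy kernel of random matrix theory.

Okounkov's \emph{Schur measures} \cite{Oko1} have enough parameters to produce other edge limits.
Betea, Bouttier, and Walsh \cite{BBW1,BBW2}, and independently Kimura and Zahabi \cite{KZ}, found that \emph{multicritical} parameters lead to the higher Airy kernels of Le Doussal, Majumdar, and Schehr \cite{LMS}.

The counterparts of these measures on strict partitions are the \emph{shifted Schur measures} of Tracy and Widom \cite{TW}.
Matsumoto \cite{Mat} expressed their correlation functions as Pfaffians, and obtained the Airy limit in the shifted Plancherel case.
Aida and Kimura \cite{AK} recently determined the limit shape and the multicritical edge scaling limit.
At the edge, the diagonal blocks of the Pfaffian disappear and a determinant remains.

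\subsubsection*{Summary of results}
We reprove both main theorems of \cite{AK}, starting from Matsumoto's Pfaffian formula, as that paper does.
No earlier asymptotic result is used.
Let $t=(t_1,t_3,\dots)$ be real with finite support, and put $D(\theta)=4\sum_{n\text{ odd}}nt_n\cos n\theta$.

\begin{theorem}[Theorem~\ref{thm:shape}]
Under the shifted Schur measure with parameters $t/\eps$, the expected profile of the diagram, rescaled by $\eps$, converges as $\eps\to0$ to
\[
x+\frac2\pi\int_0^\pi\max\{D(\theta)-x,0\}\,\dd\theta\qquad(x\ge0).
\]
\end{theorem}

In \cite[Theorem 4.1]{AK}, this is proved for decreasing $D$, by moving two contours through each other and estimating a singular double integral.
We observe instead that the expected profile is exactly an average of a piecewise linear function against the squared Fourier coefficients of a function of modulus one.
Parseval's identity then gives the limit.
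This last step is borrowed from the theory of quantum walks, where it is due to Grimmett, Janson, and Scudo \cite{GJS} and, in the form needed here, to Gottlieb \cite{Got}.

\begin{theorem}[Theorem~\ref{thm:edge}]
Suppose also that $D(\theta)=a-\theta^p+O(\theta^{p+2})$ with $a>0$ and $p\ge2$ even, and that $D(\theta)<a$ for $0<\theta\le\pi$.
Then, for distinct real $x_1,\dots,x_N$, the correlation function satisfies
\[
\lim_{\eps\to0}\frac1{\eps^N}\,\rho\left(\left\{\left\lfloor\frac a{\eps^{p+1}}+\frac{x_i}\eps\right\rfloor\right\}_{i=1}^N;\frac t{\eps^{p+1}}\right)=\det_{1\le i,j\le N}\KA(x_i,x_j).
\]
\end{theorem}

The proof of \cite[Theorem 5.2]{AK} has four stages: an oscillatory integral analysis of the wave function, an exponential tail bound for it, a Riemann sum for the off-diagonal block, and a separate two-region estimate for the diagonal blocks.
We replace all four by a single limit under an integral sign.
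A symmetry writes every block as the same double integral, up to one factor.
The pole of this factor lies at distance of order $\eps$ from the contour, but the normalisation leaves a spare $\eps$, so the product is bounded on the \emph{whole} contour.
The rest of the integrand has an integrable majorant, also on the whole contour.
Hence nothing has to be cut into regions, and the blocks differ only in the pointwise limit of the bounded factor.
The argument also gives an error bound valid at all lattice sites, from which the limit law of the largest part follows.

Passing directly from a double contour integral to the Airy kernel is a standard method for ordinary Schur measures \cite{Oko2,BB}, and is the route taken in the multicritical case in \cite{BBW1,BBW2}.
The two circles we use are those chosen in \cite{AK} for the diagonal blocks, and an estimate close to our Lemma~\ref{lem:taylor} occurs in the proof of \cite[Lemma 5.4]{AK}.
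Our contribution at the edge is a brief proof of such an estimate, and the observation that it suffices for the entire theorem.

\subsubsection*{Organisation of the paper}
Section~\ref{sec:measure} states the Pfaffian formula and rewrites its blocks.
Sections~\ref{sec:shape} and~\ref{sec:edge} prove the two theorems, and neither proof depends on the other.
Appendix~\ref{app:airy} derives the usual double integral for the higher Airy kernel from its definition.

\section{Shifted Schur Measures and Their Correlation Kernel}\label{sec:measure}

Throughout, $n$ runs over the positive odd integers, and the \emph{Miwa variables} $t=(t_n)$ are real with finite support.
A \emph{strict partition} $\lambda=(\lambda_1>\dots>\lambda_\ell>0)$, of length $\ell=\ell(\lambda)$, is identified with its set of parts.
Let $Q_\lambda(t)$ be the Schur $Q$-function with the $n$-th power sum specialised to $nt_n$.
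The \emph{shifted Schur measure} and its \emph{correlation function} are
\[
\mathbb P(\lambda;t)=e^{-2\sum_n nt_n^2}\,2^{-\ell(\lambda)}Q_\lambda(t)^2,
\qquad
\rho(A;t)=\sum_{\lambda\supset A}\mathbb P(\lambda;t).
\]
We omit the parameters from the notation when they are clear.
Define the \emph{wave function} and its Laurent coefficients, which are real, by
\[
\mathbb J(z)=\exp\Big(2\sum_n t_n(z^n-z^{-n})\Big)=\sum_{j\in\mathbb Z}J(j)z^j.
\]
For $k,m\in\mathbb Z$, the correlation kernel is
\begin{equation}\label{eq:K}
K(k,m)=\frac12\oiint_{|z|>|w|}\frac{\mathbb J(z)\mathbb J(w)}{z^kw^m}\,\frac{z-w}{z+w}\,\frac{\dd z}{2\pi\ii z}\frac{\dd w}{2\pi\ii w},
\end{equation}
where the contours are positively oriented circles centred at the origin.
It enters through three blocks,
\begin{gather*}
K_{++}(k,m)=K(k,m),\qquad K_{+-}(k,m)=(-1)^mK(k,-m),\\
K_{--}(k,m)=(-1)^{k+m}K(-k,-m).
\end{gather*}
Let $M(k_1,\dots,k_N)$ be the skew-symmetric $2N\times2N$ matrix with
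\[
M_{ij}=\begin{cases}
K_{++}(k_i,k_j)&i<j\le N,\\
K_{+-}(k_i,k_{2N+1-j})&i\le N<j,\\
K_{--}(k_{2N+1-i},k_{2N+1-j})&N<i<j.
\end{cases}
\]

\begin{theorem}[{\cite[Theorem 3.1]{Mat}}]\label{thm:pf}
For distinct positive integers $k_1,\dots,k_N$,
\[
\rho(\{k_1,\dots,k_N\})=\Pf M(k_1,\dots,k_N).
\]
\end{theorem}

Matsumoto states this as an identity of formal series.
It applies to our parameters because, after the replacement $t_n\mapsto q^nt_n$, both sides are entire functions of $q$.

Since every $n$ is odd, $\mathbb J(-1/z)=\mathbb J(z)$.
The substitution $w\mapsto-1/w$ in \eqref{eq:K} therefore gives
\begin{equation}\label{eq:K+-}
K_{+-}(k,m)=\frac12\oiint_{|zw|>1}\frac{\mathbb J(z)\mathbb J(w)}{z^kw^m}\,\frac{zw+1}{zw-1}\,\frac{\dd z}{2\pi\ii z}\frac{\dd w}{2\pi\ii w},
\end{equation}
and the same substitution in both variables gives
\begin{equation}\label{eq:K--}
K_{--}(k,m)=K_{++}(m,k).
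\end{equation}
Expanding $\frac12\frac{zw+1}{zw-1}=\frac12+\sum_{r\ge1}(zw)^{-r}$, we obtain the one-point function
\begin{equation}\label{eq:one}
\rho(k)=K_{+-}(k,k)=\tfrac12J(k)^2+\sum_{j>k}J(j)^2\qquad(k\ge1).
\end{equation}

\section{Limit Shape Analysis}\label{sec:shape}

The profile of the shifted Young diagram of $\lambda$, drawn with mesh $\eps$, is described by
\[
\psi_{\lambda,\eps}(x)=x+2\eps\,\#\{i\mid\eps\lambda_i>x\},\qquad x\ge0.
\]
We set $F(\theta)=4\sum_nt_n\sin n\theta$, so that $D=F'$, and we write $y_+=\max\{y,0\}$.

\subsection*{Constraints on the Miwa Variables}
The hypotheses of \cite{AK} are the following, of which the first two are our standing assumptions.
\begin{enumerate}[label=(\roman*)]
\item Every $t_n$ is real.
\item Only finitely many $t_n$ are non-zero.
\item \textbf{$p$-Multicriticality:} for some $a>0$ and some even $p\ge2$,
\[
F(\theta)=a\theta-\frac{\theta^{p+1}}{p+1}+O(\theta^{p+3})\qquad(\theta\to0).
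\]
\item \textbf{Non-degeneracy:} $D'(\theta)<0$ for $0<\theta<\pi$.
\end{enumerate}
The limit shape needs neither (iii) nor (iv).
At the edge we use (iii), together with the following consequence of (iv):
\begin{enumerate}
\item[(iv$'$)] $D(\theta)<D(0)$ for $0<\theta\le\pi$.
\end{enumerate}
For instance, $D(\theta)=(\cos\theta+\cos3\theta)/5$ satisfies (iii) with $p=2$ and (iv$'$), but not (iv).

\subsection*{Convergence of the Profile Function}

\begin{theorem}\label{thm:shape}
Assume (i) and (ii), and let $\lambda$ have law $\mathbb P(\,\cdot\,;t/\eps)$.
For every $x\ge0$,
\[
\lim_{\eps\to0}\mathbb E[\psi_{\lambda,\eps}(x)]=x+\frac2\pi\int_0^\pi(D(\theta)-x)_+\,\dd\theta.
\]
\end{theorem}

Under (iv), the integral vanishes for $x\ge D(0)$, and otherwise equals $\int_0^{\chi(x)}(D(\theta)-x)\,\dd\theta$, where $\chi(x)\in[0,\pi]$ solves $D(\chi(x))=x$.
This is the form of \cite[Theorem 4.1]{AK}.

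\begin{proof}
For the parameters $t/\eps$, we have $\sum_jJ(j)e^{\ii j\theta}=e^{\ii F(\theta)/\eps}$.
This function has modulus one, so $\sum_jJ(j)^2=1$.
Let $X_\eps$ be a random integer that equals $j$ with probability $J(j)^2$, and put $h=\lfloor x/\eps\rfloor$.
Summing \eqref{eq:one} over $k>h$ gives the exact formula
\begin{equation}\label{eq:exact}
\mathbb E[\psi_{\lambda,\eps}(x)]-x
=2\eps\sum_{j>h}\big(j-h-\tfrac12\big)J(j)^2
=2\,\mathbb E\big[\big(\eps X_\eps-\eps(h+\tfrac12)\big)_+\big].
\end{equation}
The right-hand side differs from $2\,\mathbb E[(\eps X_\eps-x)_+]$ by at most $\eps$.

Let $\Theta$ be uniform on $[-\pi,\pi]$.
For real $s$, Parseval's identity and bounded convergence give
\[
\mathbb E\big[e^{\ii s\eps X_\eps}\big]
=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii(F(\theta+\eps s)-F(\theta))/\eps}\,\dd\theta
\longrightarrow\mathbb E\big[e^{\ii sD(\Theta)}\big].
\]
Thus $\eps X_\eps\to D(\Theta)$ in law.
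Parseval's identity for the derivative of $e^{\ii F/\eps}$ gives $\mathbb E[(\eps X_\eps)^2]=\mathbb E[D(\Theta)^2]$, so the variables $\eps X_\eps$ are uniformly integrable.
Hence \eqref{eq:exact} tends to $2\,\mathbb E[(D(\Theta)-x)_+]$, which is the asserted limit because $D$ is even.
\end{proof}

\begin{remark}
In fact $\psi_{\lambda,\eps}(x)$ converges in probability.
The translates of $J$ are orthonormal in $\ell^2(\mathbb Z)$, because $|\mathbb J|=1$ on the unit circle.
By \eqref{eq:K},
\[
K_{++}(k,m)=\tfrac12J(k)J(m)+\sum_{r\ge1}(-1)^rJ(k+r)J(m-r),
\]
so $\sum_mK_{++}(k,m)^2=\frac14J(k)^2+\sum_{j>k}J(j)^2\le\rho(k)$.
For $k\ne m$, Theorem~\ref{thm:pf} with \eqref{eq:K+-} and \eqref{eq:K--} gives
\[
\rho(\{k,m\})-\rho(k)\rho(m)=K_{++}(k,m)^2-K_{+-}(k,m)^2.
\]
The variance of $\#\{i\mid\lambda_i>h\}$ is therefore at most twice its mean, and $\Var\psi_{\lambda,\eps}(x)=O(\eps)$.
\end{remark}

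\section{Multicritical Edge Scaling Limit}\label{sec:edge}

In this section $0<\eps\le1$, and the measure, the wave function and the kernels are taken at the parameters $t/\eps^{p+1}$.
The kernel $\KA$ is defined in Appendix~\ref{app:airy}.

\begin{theorem}\label{thm:edge}
Assume (i)--(iii) and (iv$'$); in particular, (i)--(iv) suffice.
There is a function $\eta(\eps)$, tending to $0$ as $\eps\to0$, such that for all integers
\[
k=\frac a{\eps^{p+1}}+\frac x\eps,\qquad m=\frac a{\eps^{p+1}}+\frac y\eps,
\]
we have
\begin{equation}\label{eq:bounds}
\begin{aligned}
\big|\eps^{-1}K_{++}(k,m)\big|=\big|\eps^{-1}K_{--}(m,k)\big|&\le\eta(\eps)\,e^{-2x-y},\\
\big|\eps^{-1}K_{+-}(k,m)-\KA(x,y)\big|&\le\eta(\eps)\,e^{-2x-y}.
\end{aligned}
\end{equation}
For arbitrary real $x$, put $k_\eps(x)=\lfloor a/\eps^{p+1}+x/\eps\rfloor$.
Then $\eps^{-1}K_{++}$, $\eps^{-1}K_{+-}$ and $\eps^{-1}K_{--}$, evaluated at $(k_\eps(x),k_\eps(y))$, converge to $0$, $\KA(x,y)$ and $0$, respectively, and
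\begin{equation}\label{eq:det}
\lim_{\eps\to0}\eps^{-N}\Pf M\big(k_\eps(x_1),\dots,k_\eps(x_N)\big)=\det_{1\le i,j\le N}\KA(x_i,x_j).
\end{equation}
These limits are uniform on compact sets.
\end{theorem}

\begin{remark}
For distinct $x_i$ and small $\eps$, the Pfaffian in \eqref{eq:det} is the $N$-point correlation function, by Theorem~\ref{thm:pf}.
The statement covers \cite[Theorem 5.2]{AK} and its locally uniform version with integer parts \cite[Remark 5.3]{AK}.
The prefactor printed there as $\eps^N$ should be read as $\eps^{-N}$, as at the beginning of \cite[Section 5]{AK}.
\end{remark}

We introduce the entire functions
\[
S(\zeta)=4\sum_nt_n\sinh n\zeta-a\zeta,\qquad
S_\eps(\zeta)=\frac{S(\eps\zeta)}{\eps^{p+1}},\qquad
S_0(\zeta)=(-1)^{\frac p2+1}\frac{\zeta^{p+1}}{p+1}.
\]
Since $S(\ii\theta)=\ii(F(\theta)-a\theta)$, condition (iii) says that $S(\zeta)=S_0(\zeta)+O(\zeta^{p+3})$ near $0$.
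Thus $S_\eps\to S_0$ pointwise.
We need only one estimate on $S_\eps$.

\begin{lemma}\label{lem:taylor}
Assume (i)--(iii) and (iv$'$).
There are constants $c,C>0$, independent of $\eps$, such that
\begin{equation}\label{eq:taylor}
\re S_\eps(\sigma+\ii u)\le\sigma(C-cu^p)\qquad(0\le\sigma\le2,\ |u|\le\pi/\eps).
\end{equation}
\end{lemma}

\begin{proof}
By (iii) and (iv$'$), the function $(a-D(\theta))/\theta^p$ extends to a positive continuous function on $[-\pi,\pi]$.
Let $2c$ be its minimum.
The function $S''(\zeta)/\zeta^{p-1}$ is entire, so its modulus is at most some $B$ on $|\zeta|\le2+\pi$.
Since $S'(\ii\theta)=D(\theta)-a$, rescaling gives, in the stated range,
\[
\re S_\eps(\ii u)=0,\qquad S_\eps'(\ii u)\le-2cu^p,\qquad|S_\eps''(\sigma+\ii u)|\le B(2+|u|)^{p-1}.
\]
By Taylor's formula in $\sigma$, and because $\sigma^2/2\le\sigma$,
\[
\re S_\eps(\sigma+\ii u)\le\sigma\big(-2cu^p+B(2+|u|)^{p-1}\big).
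\]
It remains to take $C=\sup_{u\in\mathbb R}\big(B(2+|u|)^{p-1}-cu^p\big)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
In both \eqref{eq:K} and \eqref{eq:K+-}, parametrise the circles by
\[
z=e^{\eps\zeta},\quad w=e^{\eps\omega},\qquad\zeta=2+\ii u,\quad\omega=1+\ii v,\qquad|u|,|v|\le\pi/\eps.
\]
Then $\mathbb J(z)z^{-k}=e^{S_\eps(\zeta)-x\zeta}$ and $\dd z/(2\pi\ii z)=\eps\,\dd u/(2\pi)$, and likewise for $w$.
Hence
\begin{equation}\label{eq:master}
\frac1\eps K_{+\pm}(k,m)=\frac1{4\pi^2}\iint_{\mathbb R^2}W_\eps^\pm(u,v)\,e^{-x\zeta-y\omega}\,\dd u\,\dd v,
\end{equation}
where $W_\eps^\pm=\mathbf 1_{\{|u|,|v|\le\pi/\eps\}}\,e^{S_\eps(\zeta)+S_\eps(\omega)}\,g_\eps^\pm$ and
\[
g_\eps^+=\frac\eps2\,\frac{e^{\eps(\zeta-\omega)}-1}{e^{\eps(\zeta-\omega)}+1},\qquad
g_\eps^-=\frac\eps2\,\frac{e^{\eps(\zeta+\omega)}+1}{e^{\eps(\zeta+\omega)}-1}.
\]
Each of these two factors has the form $\frac\eps2\frac{q\mp1}{q\pm1}$ with $|q|\ge e^\eps\ge1+\eps$, so
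\[
|g_\eps^\pm|\le\frac\eps2\Big(1+\frac2{|q|-1}\Big)\le2.
\]
By Lemma~\ref{lem:taylor}, it follows that $|W_\eps^\pm|\le2e^{3C-2cu^p-cv^p}$ on $\mathbb R^2$.
For fixed $u$ and $v$, we have $g_\eps^+\to0$ and $g_\eps^-\to1/(\zeta+\omega)$.
Dominated convergence now gives
\[
W_\eps^+\to W_0^+:=0,\qquad
W_\eps^-\to W_0^-:=\frac{e^{S_0(\zeta)+S_0(\omega)}}{\zeta+\omega}
\qquad\text{in }L^1(\mathbb R^2).
\]
With $W_0^-$ in place of $W_\eps^-$, the right-hand side of \eqref{eq:master} is the double integral \eqref{eq:airy} for $\KA(x,y)$.
The functions $W_\eps^\pm$ do not depend on $x$ or $y$, and $|e^{-x\zeta-y\omega}|=e^{-2x-y}$.
Together with \eqref{eq:K--}, this proves \eqref{eq:bounds} with $\eta(\eps)=\max_\pm\|W_\eps^\pm-W_0^\pm\|_{L^1}$.

Taking integer parts moves $x$ and $y$ by less than $\eps$, and $\KA$ is continuous.
The three blocks therefore converge locally uniformly, and
\[
\frac1\eps M\big(k_\eps(x_1),\dots,k_\eps(x_N)\big)\longrightarrow
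\begin{pmatrix}0&GR\\-(GR)^\top&0\end{pmatrix},
\]
where $G_{ij}=\KA(x_i,x_j)$ and $R_{ij}=\delta_{i+j,N+1}$.
The Pfaffian of the limit is $(-1)^{\binom N2}\det(GR)=\det G$, which proves \eqref{eq:det}.
\end{proof}

\subsection*{Gap probability}
The limit law of the largest part is stated at the end of \cite[Section 5]{AK}, with a reference to the method of \cite{BBW2}.
Because the bounds \eqref{eq:bounds} are summable over a half-line, it needs no further asymptotic analysis.
We set $\lambda_1=0$ for the empty partition.

\begin{proposition}
Assume (i)--(iii) and (iv$'$).
For every real $s$,
\[
\lim_{\eps\to0}\mathbb P\Big[\lambda_1\le\frac a{\eps^{p+1}}+\frac s\eps\Big]
=\sum_{N\ge0}\frac{(-1)^N}{N!}\int_{(s,\infty)^N}\det_{1\le i,j\le N}\KA(x_i,x_j)\,\dd x_1\cdots\dd x_N.
\]
The right-hand side is the Fredholm series of $\det(1-\KA)_{L^2(s,\infty)}$.
\end{proposition}

\begin{proof}
Let $\eps$ be small, and consider distinct sites $k_i=a/\eps^{p+1}+x_i/\eps$ with all $x_i>s$.
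By \eqref{eq:bounds} and \eqref{eq:airy}, each block at $(k_i,k_j)$ has modulus at most $C_s\eps e^{-x_i-x_j}$, with $C_s$ independent of $\eps$.
Hadamard's inequality for $\det M=(\Pf M)^2$ gives
\[
\rho(\{k_1,\dots,k_N\})\le(2N)^{N/2}C_s^N\prod_{i=1}^N\eps e^{-2x_i}.
\]
Let $T_N(\eps)$ be the sum of the left-hand side over all such ordered $N$-tuples.
Then $T_N(\eps)\le(2N)^{N/2}(C_s')^N$, with $C_s'$ independent of $\eps$ and $N$.
The inclusion--exclusion series $\sum_N(-1)^NT_N(\eps)/N!$ for the probability thus converges absolutely and uniformly in $\eps$.
By \eqref{eq:det} and the displayed bound, each Riemann sum $T_N(\eps)$ tends to the corresponding integral.
\end{proof}

\appendix
\section{Higher Airy Functions}\label{app:airy}

For even $p\ge2$ and real $x,y$, we use the same definitions as \cite{AK}:
\[
\Ai_p(x)=\frac1\pi\int_0^\infty\cos\Big(\frac{u^{p+1}}{p+1}+xu\Big)\dd u,\qquad
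\KA(x,y)=\int_0^\infty\Ai_p(x+r)\Ai_p(y+r)\,\dd r.
\]
The representations below are well known, and serve as definitions in \cite{BBW1}.
We check that they agree with the ones above.

The first definition reads $\Ai_p(x)=\lim_{T\to\infty}\frac1{2\pi\ii}\int_{-\ii T}^{\ii T}e^{S_0(\zeta)-x\zeta}\,\dd\zeta$.
We have $\re S_0(\ii u)=0$, $S_0'(\ii u)=-u^p$ and $|S_0''(\zeta)|=p|\zeta|^{p-1}$.
The Taylor estimate \eqref{eq:taylor} therefore holds for $S_0$ and all real $u$.
Move the segment to $\re\zeta=\sigma\in(0,2]$ by Cauchy's theorem.
Each horizontal side contributes at most $\int_0^\sigma e^{r(C+|x|-cT^p)}\,\dd r$, which tends to $0$.
Hence
\[
\Ai_p(x)=\frac1{2\pi}\int_{\mathbb R}e^{S_0(\sigma+\ii u)-x(\sigma+\ii u)}\,\dd u,
\]
and this integral converges absolutely.
Insert it into the definition of $\KA$, with $\sigma=2$ in the first factor and $\sigma=1$ in the second.
Writing $\zeta=2+\ii u$ and $\omega=1+\ii v$, and integrating over $r$ by Fubini's theorem, we find
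\begin{equation}\label{eq:airy}
\KA(x,y)=\frac1{4\pi^2}\iint_{\mathbb R^2}\frac{e^{S_0(\zeta)+S_0(\omega)}}{\zeta+\omega}\,e^{-x\zeta-y\omega}\,\dd u\,\dd v.
\end{equation}
In particular, $\KA$ is continuous, and its modulus is at most a constant times $e^{-2x-y}$.

\end{document}
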